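\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dep}{\mathrm{dep}}

\title{On trading arm-passes for memory in adversarial streaming bandits: a cube law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits whose $K$ arms arrive in a stream. The learner has memory $M$ and makes $P$ passes, and the rewards are fixed by an oblivious adversary. With stochastic rewards, one pass and constant arm memory already give sublinear regret. We show that with adversarial rewards, sublinear regret has a threshold at $PM^3=K^{1\pm o(1)}$. If $PM^3\le K^{1-\delta}$, every algorithm has regret $\Omega_\delta(T)$ at every horizon $T\ge K$. Conversely, for any fixed $\eps>0$ and $T\ge K^3$, regret $\eps T$ is attainable along the whole curve $PM^3=K$, up to polylogarithmic factors in $P$ and $M$.
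\end{abstract}

\section{Introduction}
This paper determines how much memory and how many passes a streaming bandit algorithm needs when its rewards are arbitrary. In the streaming model the arms are presented one after another, and only stored arms can be pulled. An arm that is dropped is unavailable until the next pass.

The model is meant for catalogues of advertisements, products or assets that are too large to keep in memory. Rewards in such applications change over time. The known guarantees for the model, however, assume that every arm has a fixed reward distribution, so that an arm can be judged whenever it happens to pass by.

Under that assumption, Rathod \cite{rathod} asked what can be achieved between one pass and $\log T$ passes, and gave an algorithm with $O(\log\log T)$ passes. Later work essentially settled the question \cite{akp,hyz}. One pass gives sublinear regret, and raising the arm memory from a constant to $o(K)$ hardly helps. Separately, polylogarithmic memory is now known to suffice for adversarial rewards when any arm can be pulled at any time \cite{brukhim,xing}. One might therefore expect a few passes and little memory to suffice for adversarial rewards in a stream. This is false, and we find the exact exponents of the trade-off.

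\medskip\noindent Our contributions:
\begin{itemize}
\item \textbf{A lower bound} (Theorem \ref{thm:lower}). If $PM^3\le K^{1-\delta}$, the regret is linear in $T$, however large $T$ is.
\item \textbf{A matching algorithm} (Theorem \ref{thm:upper}). For every $m\le K^{1/3}$, regret $\eps T$ is attainable with memory about $m$ and about $K/m^3$ passes.
\end{itemize}
Thus polylogarithmic memory requires $K^{1-o(1)}$ passes for vanishing average regret, and $K^{o(1)}$ passes require memory $K^{1/3-o(1)}$. Both exponents are tight (Corollary \ref{cor:cube}). We first describe the model, then the algorithm, and then the lower bound. Proofs of the lemmas are in the Appendix.

\section{Related work}
Bandits with finite memory go back to Cover \cite{cover}. Liau et al.\ \cite{liau} and Chaudhuri and Kalyanakrishnan \cite{ck} obtained low regret with bounded arm memory in $O(\log T)$ passes, and Maiti et al.\ \cite{maiti} proved a $T^{2/3}$ lower bound for one pass. Following \cite{rathod}, Agarwal et al.\ \cite{akp} found the optimal exponent of $T$ for every $P$, and He et al.\ \cite{hyz} found the dependence on $K$ and $M$. Li et al.\ \cite{li} gave an instance-dependent lower bound. Huang et al.\ \cite{huang} trade memory against batches rather than passes. All of these results concern stochastic rewards.

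For adversarial rewards, memory bounds were studied with full feedback in \cite{srinivas,pz,pr} and with bandit feedback in \cite{xz,brukhim}. Xing et al.\ \cite[Appendix D]{xing} obtain regret $\tilde O(\sqrt{KT})$ with polylogarithmic memory. These algorithms have random access to the arms. In a stream, each such access may cost a pass. We know of no earlier result on the number of passes needed for adversarial rewards.

We borrow several tools. Grouping pulls to simulate full feedback is standard \cite{ak}. Filtering against a random sample is in the spirit of Clarkson \cite{clarkson}. Choosing a random time scale comes from selective prediction \cite{drucker,qv}. Lemma \ref{lem:hide} adapts Shamir's hide-and-seek argument \cite{shamir}. Lemma \ref{lem:groups} is a coarse form of the random-access results above and uses the seniority idea of \cite{pz,pr}; we prove it only to be self-contained. The new parts are the hard instance, its single-pass analysis, and the algorithm SIFT.

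\section{Preliminaries}
\subsection{RAM model and the stream}
Every pass presents the arms $1,\dots,K$ in this order. Between two pulls, the algorithm may read, skip, store and drop any number of arms. It may pull only a stored arm, and it sees only the reward of that arm. It knows $K$ and $T$.

An algorithm has \emph{memory $M$} if it stores at most $M$ arms and at most $M$ bits. A word has $O(\log(KT))$ bits. The convention of \cite{ck,rathod}, which allows $O(1)$ words per stored arm, therefore changes $M$ by a logarithmic factor only. In the lower bound the following are free: the clock, the stream position, the pass number, the indices of the stored arms, and a random tape.

\subsection{Regret}
A table of rewards $r_t(a)\in[0,1]$ is fixed before play begins. If $a_t$ is the arm pulled at time $t$, the regret is
\[
R_T=\max_a\sum_{t=1}^T r_t(a)-\E\sum_{t=1}^T r_t(a_t).
\]
We use two classical algorithms.

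\begin{theorem}[{\cite[Theorem 2.2]{cbl}, \cite[Corollary 3.2]{exp3}}]\label{thm:classic}
Consider $A$ actions, $n$ steps and rewards in $[0,1]$. With full feedback, the distributions chosen by Hedge have regret at most $\sqrt{(n/2)\ln A}$ on every reward sequence. With bandit feedback, EXP3 has expected regret at most $3\sqrt{nA\ln A}$ on every fixed table.
\end{theorem}

Both need $O(A)$ words. Rounding their probabilities to a word has a negligible effect, which we ignore. Throughout, $\log$ has base 2, and entropies and divergences are in nats.

\section{Multi pass algorithm}
Fix $\eps\le 1/2$ with $1/\eps$ an integer, and an integer $1\le m\le K^{1/3}$. In this section constants may depend on $\eps$, and $K$ is large in terms of $\eps$.

We design the algorithm for a simpler \emph{day game}. A table of values $v_t(a)\in\{0,\eps,2\eps,\dots,1\}$ is fixed in advance. Before each day $t$ the learner may read and drop arms. It then sees the values of all stored arms and earns the largest of them. Lemma \ref{lem:days} converts such a strategy into a bandit algorithm.

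\subsection{Intuition behind SIFT}
SIFT handles a group of $m^3$ arms with memory about $m$ and polylogarithmically many passes. Each factor of $m$ has its own source.

First, we can store $m$ arms. Second, we can filter a block of $m^2$ arms against a random sample of $m$ of them. On a typical day only about $m$ arms beat the sample, and we can store those. On a day when the best arm $a^*$ does not beat the sample, the sample earns as much as $a^*$. Third, we can keep a weight for each of $m$ blocks and slow the stream down on the blocks that pay well.

The difficulty is that $a^*$ may be read on one of its bad days. We therefore cut each block into segments and read them with independent random delays. If we often earn less than $a^*$ in its block, then $a^*$ is sometimes caught and beats every other segment. Its segment is then halved. After $\log K$ halvings $a^*$ forms a segment by itself, and from then on it is always stored.

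\subsection{Description of SIFT}
Set
\[
Q=\frac{\lceil\log K\rceil}{\eps^2},\quad R=\frac{2Q}{\eps},\quad h=\frac1{\eps^2},\quad
M'=\frac{Q+5m/\eps}{\eps^2},\quad W_i=\Big(1+\frac1\eps\Big)m^3R^i,\quad W=W_{h+1}.
\]
Algorithm \ref{alg:sift} runs for $Q$ rounds of $W$ days. It calls Algorithm \ref{alg:visit} for each block in each pass. Arms outside the group are skipped. On idle days we pull arm 1, which is stored permanently, and count the earnings as zero.

\begin{algorithm}[ht]
\caption{SIFT}\label{alg:sift}
\textbf{Input}: a group of at most $m^3$ consecutive arms
\begin{algorithmic}[1]
\STATE Cut the group into at most $m$ blocks of at most $m^2$ consecutive arms. Each block starts as one segment.
\FOR{each of $Q$ rounds}
\STATE Let $\omega$ be Hedge's distribution on the blocks, and put $n_b=\lfloor m\omega_b/\eps\rfloor+1$.
\STATE Draw $i$ uniformly from $\{1,\dots,h\}$. Idle for a uniform number of days in $\{0,\dots,W_i-1\}$.
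\STATE Make $W/W_i-1$ passes of $W_i$ days each. One of them, chosen uniformly, is the \emph{test pass}. In each pass, visit the blocks in order, block $b$ for $n_bm^2R^i$ days, and idle on the remaining days.
\STATE Idle until the round ends. Give Hedge the scores $y_b$ from the test pass.
\STATE Halve every nominated segment that has more than one arm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{A visit to block $b$, on days numbered $0,\dots,\ell-1$}\label{alg:visit}
\begin{algorithmic}[1]
\STATE Put $\ell'=\ell/R$. Draw independent uniform delays $\xi_j\in\{0,\dots,\ell'-1\}$.
\STATE Read the $j$-th segment at one arm per day, starting on day $2(j-1)\ell'+\xi_j$.
\STATE \emph{Mark} each arm independently with probability $1/m$.
\STATE An arm \emph{qualifies} if it is marked, or forms a segment by itself, or on the day it is read has a strictly larger value than every earlier marked arm of the block.
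\STATE Keep the first $M'$ qualifying arms until the visit ends, and drop all other arms of the block.
\IF{this is the test pass}
\STATE Let the \emph{test day} $u$ be uniform in $\{0,\dots,\ell-1\}$, drawn in advance.
\STATE If $u<\eps\ell$, put $y_b=0$. Otherwise let $y_b$ be the largest value of a kept arm on day $u$, and \emph{nominate} the segment of one arm that attains it.
\ENDIF
\end{algorithmic}
\end{algorithm}

The schedule is feasible. The visits fit into a pass because $\sum_b n_b\le m(1+1/\eps)$. A block gains at most one segment per round, so it has at most $Q$ segments whenever it is visited. Since $\ell'\ge m^2$, the segments are read in order, and reading is complete before day $2Q\ell'=\eps\ell$.

\subsection{Preliminary arguments for regret analysis}
The first lemma justifies the day game.

\begin{lemma}\label{lem:days}
Fix $c$. Suppose a strategy for the day game uses at most $K(\log K)^c$ days, stores at most $K^{1/3}(\log K)^c$ arms, and has expected regret at most $\eta$ per day on every table. For large $K$ and $T\ge K^3$, there is a bandit algorithm with $R_T\le(\eta+5\eps)T$. It uses the same passes and stored arms, and $O(\log K)$ additional words per stored arm.
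\end{lemma}

The next lemma says that at a random scale, a short window predicts the average over a long window containing it. For $f:\mathbb Z_W\to\{0,1\}$, write $A_\ell f(t)=\ell^{-1}\sum_{j=0}^{\ell-1}f(t+j)$.

\begin{lemma}\label{lem:scale}
Let $\ell_i=\ell_0R^i$, and let $0\le o_i\le\ell_i-\ell_{i-1}$ be integers. For $t$ uniform in $\mathbb Z_W$,
\[
\sum_{i=1}^h\E\big(A_{\ell_i}f(t)-A_{\ell_{i-1}}f(t+o_i)\big)^2\le64 .
\]
\end{lemma}

A visit \emph{overflows} if more than $M'$ arms qualify.

\begin{lemma}\label{lem:overflow}
Given the earlier rounds, the visit to any fixed block in the test pass overflows with probability at most $\eps^2$.
\end{lemma}

These two facts give the main property of SIFT.

\begin{lemma}\label{lem:block}
Let $a^*$ be an arm of the group, let $b^*$ be its block, and let $\bar v$ be its average value over the $QW$ days. The average of $\E y_{b^*}$ over the rounds is at least $\bar v-15\eps$.
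\end{lemma}

\noindent\textbf{Bifurcation of the regret.} Lemma \ref{lem:block} bounds the loss inside the block of $a^*$. It remains to bound the loss from sharing time among the blocks. By Theorem \ref{thm:classic}, the average of $y_{b^*}-\sum_b\omega_by_b$ over the rounds is at most $\sqrt{\ln m/(2Q)}\le\eps$. The test pass and the test day are uniform. Hence, given the earlier rounds and $i$, the expected earnings per day in a round are at least
\[
\Big(1-\frac{W_i}{W}\Big)\sum_b\frac{n_b}{m(1+1/\eps)}\,\E y_b\ \ge\ \sum_b\omega_b\E y_b-2\eps .
\]
Adding the losses, we obtain
\begin{equation}\label{eq:sift}
\text{expected earnings of SIFT per day}\ \ge\ \bar v-18\eps .
\end{equation}

Finally we must choose among the groups, and there may be too many of them to keep a weight for each.

\begin{lemma}\label{lem:groups}
For an oblivious bandit problem with $G$ freely accessible actions, there are a horizon $n=O(G)$ and an algorithm using $O(1)$ words whose expected regret is at most $9\eps n$.
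\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eps>0$ there are $c$ and $K_0$ such that the following holds. If $K\ge K_0$, $T\ge K^3$ and $1\le m\le K^{1/3}$, some algorithm with
\[
M\le c\,m\log^3(KT)\qquad\text{and}\qquad P\le\frac{K}{m^3}(\log K)^c
\]
has $R_T\le\eps T$ on every reward table.
\end{theorem}

\begin{proof}
Cut the stream into $G=\lceil K/m^3\rceil$ groups. Run the algorithm of Lemma \ref{lem:groups} with the groups as actions. One of its steps is a fresh run of SIFT on the chosen group, and the reward is the average earnings of that run. For the analysis, fix independent coins for SIFT for every step and every group. The rewards then form an oblivious table. By \eqref{eq:sift} and Lemma \ref{lem:groups}, the expected regret per day is at most $27\eps$.

The strategy uses $nQW\le K(\log K)^{O(1)}$ days and at most $nQR^h\le (K/m^3)(\log K)^{O(1)}$ passes. It stores at most $M'+2=O(m+\log K)$ arms, and $O(mQ)$ words for segments, weights and counters. Lemma \ref{lem:days} gives regret at most $32\eps T$ within the stated memory. Rescaling $\eps$ completes the proof.
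\end{proof}

\section{Lower bound on the number of passes}
\subsection{Intuition behind the instance}
The obstacle cannot be the number of arms that must be loaded. With random access, we could cut time into $O_\eps(K)$ intervals and apply Lemma \ref{lem:groups}, loading one arm per interval. That is as many loads as a constant number of passes provides. A lower bound has to use the fact that the stream moves in one direction.

We hide a consistently good arm among many decoys, each of which is good only briefly. The danger is that the learner earns just as much by hopping from one decoy to the next. Three features of the instance prevent this.
\begin{itemize}
\item The decoys are sparse, so $M$ stored arms rarely contain one.
\item Most of the time all rewards are zero. A learner that searches ahead usually finds nothing and loses its place in the stream.
\item The reliable places form a random fractal, and each glimpse of it is partly masked. A learner that has lost its place can recover it only slowly.
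\end{itemize}
We show that the learner can hop effectively only about $M$ times per pass. So the decoys need to change only about $PM$ times in all. Between two changes the learner can record about $M$ bits, while there are nearly $K/M$ places where the good arm could be. The arm stays hidden when $PM\cdot M\ll K/M$.

\subsection{Description of the instance}
Fix $\delta\in(0,1)$. Assume that $PM^3\le K^{1-\delta}$, that $T\ge K$, and that $K$ is large in terms of $\delta$. Set
\[
p=\frac1{100},\quad B=\big\lceil\max\{10^5,100^{2/\delta}\}\big\rceil,\quad \lambda=\frac{p^2}{4B},\quad
\Lambda=20M\lceil\log K\rceil,\quad H=\Big\lceil\frac{150P\Lambda}{\lambda}\Big\rceil .
\]
Then $H\le K$. Let $k$ be the largest integer with $B^{k+1}M\le K$.

\paragraph{The tree.} Arrange the first $B^{k+1}M$ arms, in stream order, under a complete $B$-ary tree with levels $0,\dots,k+1$. Each node at level $k+1$ contains $M$ consecutive arms. A node at level $k$ is called a \emph{cell}, and it contains $BM$ arms. Arms outside the tree always have reward zero.

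Each node at levels $1,\dots,k$ is independently \emph{solid} with probability $p$, and keeps this status for all time. Nodes at level $k+1$ are never solid. We count a node among its own ancestors. A \emph{core cell} is a cell whose ancestors at levels $1,\dots,k$ are all solid.

\paragraph{The null instance.} Cut time into $H$ epochs of $\lfloor T/H\rfloor$ pulls, and give reward zero on any remaining pulls. Rewards are constant within an epoch. For every epoch, make the following independent choices.
\begin{enumerate}
\item The epoch is \emph{on} with probability $\lambda$, and \emph{off} otherwise.
\item Each of the levels $1,\dots,k$ is \emph{masked} with probability $p$.
\item Each cell chooses one of its arms uniformly as its \emph{winner}.
\end{enumerate}
An arm has reward 1 if the epoch is on, the arm is the winner of its cell, and all its ancestors at unmasked levels in $1,\dots,k$ are solid. Otherwise its reward is 0.

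\paragraph{The planted instance.} If there are at least $(pB)^k/2$ core cells, choose an arm $a^*$ uniformly from their union. Independently in each epoch, with probability $1/2$, replace the winner of its cell by $a^*$. If there are fewer core cells, change nothing. The entire table is drawn before play, so the adversary is oblivious.

\subsection{Preliminary arguments for regret analysis}
Fix a deterministic algorithm with memory $M$ and $P$ passes. Its \emph{configuration} consists of its bits, the indices of its stored arms, its stream position and its pass number. An epoch is a \emph{success} if the algorithm receives reward 1 at least once during it.

\begin{lemma}\label{lem:null}
On the null instance, the expected number of successes is at most $0.11\lambda H$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Fix the tree, the on epochs and the masks, and suppose there are $N\ge (pB)^k/2$ core cells. The laws of the number of successes on the null and planted instances differ by at most $\sqrt{H\Lambda/(2N)}$ in total variation.
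\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\delta\in(0,1)$ there are $\eps=2^{-O(1/\delta)}$ and $K_0$ such that the following holds. If $K\ge K_0$, $T\ge K$ and $PM^3\le K^{1-\delta}$, then every randomized algorithm with memory $M$ and $P$ passes has $R_T\ge\eps T$ on some table of rewards in $\{0,1\}$.
\end{theorem}

\begin{proof}
It suffices to bound the regret of a deterministic algorithm on average over the planted instance.

The number $N$ of core cells is the size of generation $k$ of a branching process with $\mathrm{Bin}(B,p)$ offspring. Thus $N/(pB)^k$ has mean 1 and variance at most $1/(pB-1)$. By Chebyshev's inequality, planting takes place with probability at least $0.99$. Since $p\ge B^{-\delta/2}$ and $B^{k+2}M>K$, in that case
\[
N\ge\frac{(pB)^k}{2}\ge\frac{K^{1-\delta/2}}{2B^2M},\qquad\text{and so}\qquad
\frac{H\Lambda}{N}=O_\delta\Big(\frac{PM^3\log^2K}{K^{1-\delta/2}}\Big)=o(1).
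\]
The distance in Lemma \ref{lem:hide} is therefore at most $0.01$. The number of successes never exceeds the number of on epochs, whose mean is $\lambda H$. By Lemma \ref{lem:null}, the planted instance yields at most $0.12\lambda H$ successes in expectation.

When $a^*$ is planted, it has reward 1 in each epoch with probability at least $\lambda/2$. The average regret is thus at least
\[
(0.495-0.12)\,\lambda H\lfloor T/H\rfloor\ \ge\ \lambda T/6. \qedhere
\]
\end{proof}

\begin{corollary}[Main result]\label{cor:cube}
Fix $x,y>0$ and $\tau\ge3$. Let $P=K^x$, $M=K^y$ and $T=K^\tau$, rounded up, and let $K\to\infty$. The minimax regret is $\Theta(T)$ if $x+3y<1$, and it is $o(T)$ if $x+3y>1$.
\end{corollary}

\begin{proof}
The first case is Theorem \ref{thm:lower}. In the second, choose $y'\in[0,1/3]$ with $y'<y$ and $x+3y'>1$. For each fixed $\eps$, apply Theorem \ref{thm:upper} with $m=\lfloor K^{y'}\rfloor$.
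\end{proof}

\section{Conclusion}
With adversarial rewards, learning from a stream of arms becomes possible when the number of passes times the cube of the memory reaches $K$, up to a factor $K^{o(1)}$. Intermediate amounts of memory, which are almost useless for stochastic rewards, are valuable here.

Our bounds locate the threshold, but they do not give the optimal regret above it. In particular, the exponent $c$ in Theorem \ref{thm:upper} is of order $1/\eps^2$, and we have not optimized the condition $T\ge K^3$. The lower bound also applies when an adversary may change the order between passes. The algorithm uses the fixed order, and the threshold for changing orders remains open.

\appendix
\section{Proofs for Section 4}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:days}}]
Let the strategy use $n$ days and store at most $A$ arms. A day will consist of $\Delta=\lfloor T/n\rfloor$ pulls, which leaves $o(T)$ pulls over.

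For every day and every arm, imagine $s=\lceil2\eps^{-2}\ln K\rceil$ independent uniform times within that day. Let $v_t(a)$ be the mean reward at those times, rounded down to a multiple of $\eps$. By Hoeffding's inequality, every entry is within $2\eps$ of the arm's true average for the day, except with probability $2nK^{-3}=o(1)$.

We run the strategy on this table. At the start of a day, the algorithm draws the times of the stored arms, and it pulls each arm at its times. At all other times it runs a fresh copy of EXP3 on the stored arms.

This reproduces the strategy unless two drawn times coincide, in which case the algorithm gives up and pulls one stored arm until the end. The set stored on a day is independent of that day's times. So a coincidence has total probability at most
\[
n(As)^2/\Delta\le K^{-1/3}(\log K)^{O(1)}=o(1).
\]
Given the drawn times, a day's expected reward falls short of the best stored arm by at most $As+3\sqrt{\Delta A\ln A}=o(\Delta)$. Passing between values and true averages costs $2\eps$ for the learner and $2\eps$ for the best arm. Hence $R_T\le(\eta+4\eps+o(1))T$.
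\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scale}}]
At a frequency $\theta\in(-1/2,1/2]$, the Fourier multipliers of the two windows are averages of $e^{2\pi\mathrm ij\theta}$ over intervals of integers $j\in[0,\ell_i)$. They therefore differ by at most $2\pi\ell_i|\theta|$. By the formula for a geometric sum, each has modulus at most $\min\{1,1/(2\ell_{i-1}|\theta|)\}$.

Now sum the squared differences over $i$. Indices with $\ell_i|\theta|\le1$ contribute at most $\frac43\cdot4\pi^2$. Indices with $\ell_{i-1}|\theta|>1$ contribute at most $\frac43$. At most one index remains, and it contributes at most 4. The total is below 64. Parseval's identity and $\E f^2\le1$ complete the proof.
\end{proof}

In the next two proofs we condition on the earlier rounds and identify the days of the current round with $\mathbb Z_W$. Let $t$ be the first day of the visit to the given block in the test pass. Given $i$, the day $t$ is uniform on $W-W_i\ge(1-\eps)W$ consecutive days. Its law is thus within $\eps$ of uniform in total variation, and it gives each day probability at most $2/W$. The marks are independent of $i$, $t$ and the delays.

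\begin{proof}[\textbf{Proof of Lemma \ref{lem:overflow}}]
Fix a day and a value. Among the arms with that value on that day, the $j$-th can beat all earlier marked arms only if the previous $j-1$ are unmarked. Summing $(1-1/m)^{j-1}$ over $j$ and over the values, we find that at most $m(1+1/\eps)$ arms in expectation beat all earlier marked arms on a fixed day.

Each arm is read on any given day with probability at most $2/W$, independently of the marks. So at most $2m(1+1/\eps)$ arms in expectation qualify through their value. Adding the marked arms and the one-arm segments gives at most $Q+5m/\eps=\eps^2M'$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:block}}]
Consider the visit to $b^*$ in the test pass. Let $U$ be the set of days of the round on which $a^*$ strictly beats all earlier marked arms of its block. This set depends only on the marks.

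Let $\beta$ be the fraction of the $\ell$ days of the visit that lie in $U$. As the delay $\xi^*$ of its segment varies, $a^*$ is read on one of $\ell'$ consecutive days. Let $\alpha$ be the fraction of those days that lie in $U$. Condition on the marks and apply Lemma \ref{lem:scale} with $f=\mathbf 1_U$ and $\ell_0=n_{b^*}m^2$. By the Cauchy--Schwarz inequality and the near uniformity of $t$,
\[
\E|\beta-\alpha|\le 8/\sqrt h+\eps=9\eps .
\]

Let $\mathcal M$ be the event that all of the following hold:
\begin{enumerate}
\item $u\ge\eps\ell$, and the segment of $a^*$ has more than one arm;
\item $t+u\in U$;
\item on day $t+u$, the arm $a^*$ strictly beats every qualifying arm of the other segments.
\end{enumerate}
If $u\ge\eps\ell$, there is no overflow and $\mathcal M$ fails, then some kept arm is at least as good as $a^*$ on the test day. By Lemma \ref{lem:overflow} and the near uniformity of $t$,
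\begin{equation}\label{eq:score}
\E y_{b^*}\ \ge\ (\text{average value of $a^*$ in the round})-3\eps-\Pr(\mathcal M).
\end{equation}

We bound $\Pr(\mathcal M)$ in two parts. Since $u$ is uniform and independent of everything else,
\[
\Pr(\mathcal M,\ \alpha<\eps)\le\E[\beta\,\mathbf 1\{\alpha<\eps\}]\le\eps+\E|\beta-\alpha|\le10\eps .
\]
For the other part, condition on everything except $\xi^*$. This determines both $\mathcal M$ and $\alpha$, because whether an arm qualifies does not depend on the delays of other segments. The arm $a^*$ then qualifies with probability at least $\alpha$. Suppose it qualifies, $\mathcal M$ holds and there is no overflow. Then every best kept arm on the test day lies in the segment of $a^*$, so that segment is halved. If $\chi$ is the probability that it is halved, we get
\[
\chi\ge\eps\Pr(\mathcal M,\ \alpha\ge\eps)-\eps^2 .
\]
Hence $\Pr(\mathcal M)\le11\eps+\chi/\eps$.

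The segment of $a^*$ is halved at most $\lceil\log K\rceil=\eps^2Q$ times in all. So $\E\chi$ averages at most $\eps^2$ over the rounds. Substituting in \eqref{eq:score} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:groups}}]
For an integer $D$, put
\[
J=\lceil2D\ln(1/\eps)\rceil,\qquad \gamma=\frac{\eps}{J(D+2)},\qquad \rho=\frac{2^{1-D}}{\gamma},\qquad q=\eps\gamma,\qquad n=\lceil G/q^2\rceil .
\]
Choose $D$, depending only on $\eps$, so large that $\rho\le\eps$.

\textbf{Step 1: the algorithm.} We maintain distributions $\pi^0,\dots,\pi^J$ on the actions, where $\pi^0$ is a fixed action. Layer $j\ge1$ has a list of \emph{tickets}, ranked from the oldest, which has rank 1. A ticket consists of an action and a balance. At the start of a step, with probability $q$, the layer appends a ticket with a uniform action and balance 0. The distribution $\pi^j$ gives mass $1/D$ to each ticket and the remaining mass to $\pi^{j-1}$.

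Layer $j$ \emph{probes} each distinct action on its list with probability $\gamma$, and it probes a draw from $\pi^{j-1}$ with probability $\gamma$. All probes of all layers are disjoint events, with total probability at most $\eps$. If there is no probe, we play $\pi^J$.

An estimate $\hat r$ equals the observed reward divided by $\gamma$ when the corresponding probe occurs, and 0 otherwise. In each step, a ticket of rank $i$ with action $a$ \emph{gains} $\hat r(a)-\hat r(\pi^{j-1})$ and pays \emph{rent} $\rho2^i$. It is removed when its balance is negative. A new ticket of rank $D$ pays $2/\gamma$ and is removed at once. So no list has more than $D$ tickets, and $O(JD)$ words suffice.

\textbf{Step 2: a coupling.} Fix an action $a^*$ and a layer $j$. We may generate the probes from independent random labels, one per step, where each layer owns $D+2$ labels of probability $\gamma$ each. One label belongs to $\pi^{j-1}$ and one to $a^*$. Any other listed action uses the rank of its oldest ticket as its label. This does not change the law of the process. It defines $\hat r(a^*)$ at every step, and it makes the evolution of each ticket independent of younger tickets.

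Condition on all the labels, the lower layers, and the draws from $\pi^{j-1}$. Call step $t$ \emph{good} if a ticket for $a^*$ issued at $t$ would never be removed. This depends only on the tickets issued before $t$. Let $\sigma$ be the first good step at which a ticket for $a^*$ is actually issued, with $\sigma=n+1$ if there is none. The number $Z$ of good steps before $\sigma$ satisfies $\E Z\le G/q$.

\textbf{Step 3: one layer.} Let $d_s$ be the length of the list during step $s$, and put
\[
Y_t=\sum_{s\le t}\big(\hat r_s(a^*)-\hat r_s(\pi^{j-1})\big),\qquad X_t=Y_t-\sum_{s\le t}\rho2^{d_s+1}.
\]
If $F$ is the total rent paid in the layer, then $\sum_{s\le n}\rho2^{d_s+1}=F+2\rho n$.

The function $f(t)=\min_{s\ge t}X_s$ is nondecreasing, and $f(0)\le0$. If $f(t)>f(t-1)$, then $X_s\ge X_{t-1}$ for all $s\ge t$. In that case $t$ is good, and the increase of $f$ is at most $X_t-X_{t-1}\le1/\gamma$. Thus $f(\sigma-1)\le Z/\gamma$. The ticket issued at $\sigma$ survives, so $Y_s\ge Y_{\sigma-1}$ for all $s\ge\sigma$. It follows that
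\[
Y_{\sigma-1}\le Z/\gamma+F+2\rho n .
\]

Let $I$ be the number of tickets issued and $\Gamma$ their total gain. Every final balance is at least $-3/\gamma$, so $F\le\Gamma+3I/\gamma$. Every ticket gains at least $-1/\gamma$ in total, so $Y_n-Y_{\sigma-1}\le\Gamma+I/\gamma$. Therefore
\[
\E Y_n\le2\E\Gamma+\frac{4qn+G/q}{\gamma}+2\rho n\le2\E\Gamma+7\eps n .
\]

\textbf{Step 4: all layers.} Let $L_j$ be the expected regret of the sequence of distributions $\pi^j$ against $a^*$. The estimates are unbiased, so $\E Y_n=L_{j-1}$ and $\E\Gamma=D(L_{j-1}-L_j)$. Step 3 becomes
\[
L_j-7\eps n\le\Big(1-\frac1{2D}\Big)(L_{j-1}-7\eps n).
\]
Since $L_0\le n$, we get $L_J\le8\eps n$. The probes add at most $\eps n$.
\end{proof}

\section{Proofs for Section 5}
To prove Lemma \ref{lem:null} we analyse one pass with no prior knowledge of the tree. We then take a union bound over everything the algorithm could have remembered.

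A \emph{start} consists of an epoch number, a configuration, and a list of claimed statuses for the ancestors of the arms stored in that configuration. Call these arms \emph{inherited}. The number of starts is at most
\[
2^{M+1}(K+1)^{M+3}\,2^{Mk}\le e^{\Lambda/2}.
\]
The \emph{run} from a start simulates the algorithm on the null instance from that epoch and configuration, with two changes. The rewards of inherited arms are computed from the claimed statuses instead of the true ones. Also, the run halts if the algorithm tries to begin a new pass, and afterwards it reads and earns nothing.

\begin{lemma}\label{lem:onepass}
Fix a start. With probability at least $1-2e^{-\Lambda}$, for every $n$ the run has at most $8p\lambda n+2\Lambda$ successes in its first $n$ epochs.
\end{lemma}

\begin{proof}
\textbf{Step 1: what the run knows.} The \emph{position} is the index of the last arm read, clipped to the range of the tree. The \emph{anchor} $x$ is the position at the end of the latest on epoch, or the initial position if there has been none.

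At an epoch boundary, let the \emph{history} consist of all random choices for the completed epochs of the run, together with the status of every node that contains an arm $\le x$. This determines the run so far, because all rewards in off epochs are zero. Given the history, the nodes at levels $1,\dots,k$ lying entirely to the right of $x$ are still independently solid with probability $p$. Call these nodes \emph{fresh}.

Let $\dep(x)\in\{0,\dots,k\}$ be the largest $d$ such that the ancestors of $x$ at levels $1,\dots,d$ are all solid. For a position $y\ge x$, define
\[
d(y)=\min\{\dep(x),\ \text{level of the smallest node containing both $x$ and $y$}\}.
\]
Let $z(y)$ be the ancestor of $y$ at level $d(y)+1$. If $z(y)$ contains $x$, then $d(y)=\dep(x)$. Consequently,
\begin{equation}\label{eq:z}
\text{either $z(y)$ contains $x$ and is not solid, or it lies entirely to the right of $x$.}
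\end{equation}
As $y$ increases, $d(y)$ never increases and $z(y)$ never returns to an earlier node. For each value of $d(y)$ there are at most $B$ possible nodes $z(y)$.

\textbf{Step 2: short moves rarely succeed.} Suppose an epoch begins at position $y$. Let $y'$ be the position at which it would end if all rewards were zero. The history determines $y'$. Call the epoch \emph{short} if $z(y)=z(y')$, and \emph{long} otherwise.

Until it receives a 1, the run behaves as if all rewards were zero. So a success in a short epoch requires the epoch to be on, and one of the following two events.
\begin{itemize}
\item An inherited arm, or an arm stored when the epoch begins, is a winner. This has probability at most $2M/(BM)\le p$.
\item Another arm in $z(y)$ has reward 1. If $z(y)$ is at level $k+1$, it must contain the winner of its cell, which has probability $1/B$. Otherwise $z(y)$ must be solid or its level must be masked. By \eqref{eq:z} this has probability at most $2p$.
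\end{itemize}
Given the history, the probability of success is therefore at most $3p\lambda$ in a short epoch. It is at most $\lambda$ in a long epoch.

\textbf{Step 3: depth is regained slowly.} Suppose an on epoch begins at position $y$ and ends at position $x'$. Put $V=\max\{0,\dep(x')-d(y)\}$. We claim that, given the history and that the epoch is on,
\begin{equation}\label{eq:V}
\Pr(V\ge g)\le(1-p/2)^g\qquad\text{for all }g\ge1.
\end{equation}
We may assume $d(y)+g\le k$. If $V\ge1$, the ancestor of $x'$ at level $d(y)+1$ is solid. This node cannot contain $x$: it would then contain $y$, so it would equal $z(y)$, contrary to \eqref{eq:z}. Hence $V\ge g$ requires the ancestors of $x'$ at levels $d(y)+1,\dots,d(y)+g$ to be fresh and solid.

Condition further on the mask and the winners of this epoch, and on all statuses at unmasked levels. This fixes every reward in the epoch, and therefore fixes $x'$. Fresh nodes at masked levels remain independently solid with probability $p$. If $j$ of the $g$ levels are masked, the conditional probability of $V\ge g$ is thus at most $p^j$. Averaging over the mask gives $(1-p+p^2)^g$, which proves \eqref{eq:V}.

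\textbf{Step 4: long moves use up depth.} Split the first $n$ epochs into \emph{cycles}, each ending at an on epoch, except possibly the last. The anchor $x$ is fixed within a cycle. Define the \emph{drop} of the cycle as $\dep(x)-d(y)$, where $y$ is the position at the beginning of its last epoch.

All earlier epochs of the cycle are off, so each long one among them really changes $z(\cdot)$. By Step 1 the cycle contains at most $B(\text{drop}+1)$ long epochs, including its last epoch. The next anchor has depth at most $\dep(x)-\text{drop}+V$. So the drops add up to at most $k$ plus the sum of the $V$'s. Write $S_n$ for the sum of $V+1$ over the on epochs among the first $n$. Then
\begin{equation}\label{eq:long}
\text{number of long epochs}\ \le\ B(k+1+S_n).
\end{equation}

\textbf{Step 5: concentration.} By \eqref{eq:V}, $V+1$ is dominated by a geometric variable with parameter $p/2$. Hence, given the history and that the epoch is on,
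\[
\E e^{p(V+1)/4}\le\frac{p/2}{e^{-p/4}-1+p/2}\le2 .
\]
It follows that $\exp(pS_n/4-\lambda n)$ is a supermartingale.

Let $C_n$ be the number of successes in the first $n$ epochs, and let $\Pi_n$ be the sum of their conditional success probabilities. Since $e-1\le2$, the process $\exp(C_n-2\Pi_n)$ is also a supermartingale. By the maximal inequality, with probability at least $1-2e^{-\Lambda}$ we have for all $n$
\[
S_n\le\frac4p(\lambda n+\Lambda)\qquad\text{and}\qquad C_n\le2\Pi_n+\Lambda .
\]
On this event, Step 2, inequality \eqref{eq:long} and the identity $\lambda B=p^2/4$ give
\[
\Pi_n\le3p\lambda n+\frac{p^2}{4}(k+1)+p(\lambda n+\Lambda)\le4p\lambda n+\frac\Lambda2 .
\]
Therefore $C_n\le8p\lambda n+2\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:null}}]
The conclusion of Lemma \ref{lem:onepass} holds for all starts at once, except with probability $2e^{-\Lambda/2}\le\lambda/100$.

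In the actual execution, a pass other than the first begins in at most $P-1$ epochs. The remaining epochs form at most $P$ stretches. On each stretch the execution coincides with the run from some start, namely the one that lists the actual configuration and the true statuses. Outside the exceptional event, the number of successes is thus at most
\[
8p\lambda H+2\Lambda P+P\le0.08\lambda H+3\Lambda P\le0.1\lambda H .
\]
The exceptional event adds at most $0.01\lambda H$ to the expectation.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:hide}}]
Let $X_{e,c}$ be the winner of cell $c$ in epoch $e$. Let $\Psi_e$ consist of the configuration after epoch $e$ and the bit saying whether that epoch was a success. Then $\Psi_e$ takes at most $e^\Lambda$ values. Under our conditioning, it is a function of $\Psi_{e-1}$ and $(X_{e,c})_c$. Let $\mathbb P_0$ be the law of $(\Psi_1,\dots,\Psi_H)$ on the null instance, and let $\mathbb P_a$ be its law when arm $a$ is planted.

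Fix $\Psi_1,\dots,\Psi_{e-1}$. Let $\mu$ be the null law of $\Psi_e$. For an arm $a$ in cell $c$, let $\nu_a$ be the null law of $\Psi_e$ given $X_{e,c}=a$. When $a$ is planted, the law of $\Psi_e$ is $(\mu+\nu_a)/2$. Divergence is at most the $\chi^2$ distance and at least the squared Hellinger distance, so
\[
\KL\Big(\mu\,\Big\|\,\frac{\mu+\nu_a}2\Big)\le\sum\frac{(\mu-\nu_a)^2}{2(\mu+\nu_a)}\le\sum\big(\sqrt\mu-\sqrt{\nu_a}\big)^2\le\KL(\nu_a\|\mu).
\]
The average of the right side over $a\in c$ is the mutual information $I(\Psi_e;X_{e,c})$ under the null law, given the fixed past. The winners of different cells are independent. So these informations sum over $c$ to at most the entropy of $\Psi_e$, which is at most $\Lambda$.

By the chain rule, the average of $\KL(\mathbb P_0\|\mathbb P_a)$ over the arms of the $N$ core cells is at most $H\Lambda/N$. Convexity and Pinsker's inequality give the stated bound.
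\end{proof}

\end{document}
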